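\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tp}{^{\top}}

\title{\bf Error control in large Gaussian graphical models\\ by random omission of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Error guarantees for edge selection with many more variables than observations usually assume that the unknown graph is sparse. This article replaces that assumption by randomness in the choice of variables. Suppose that the $p$ analysed variables arise from $p+m$ jointly Gaussian variables by omitting $m$ at random; the omitted ones need not be measured. We give a polynomial-time procedure that selects edges in the graph of the analysed variables and attaches an interval to each. Its false coverage rate and its rate of false or wrongly signed edges, averaged over the omission and the data, are at most $\alpha$ for every covariance matrix and every sample size $n$. The procedure may report nothing. However, for well-conditioned models with comparable edge strengths and average degree comparable to the maximum degree $d$, it can be tuned to find almost all edges with $m=o(p)$. It does so for partial correlations $\rho\ge\{(2+\gamma)\log(p/d)/n\}^{1/2}$, $\gamma>0$, when $d^2\log p=o(n)$, and without this restriction on $d$ when $n\rho^2\gg\log p$. In the latter case, for bounded $d$, $p\gg n$, $m=o(p)$ and small $\alpha$, some procedure combines recovery with sign error control for every covariance matrix if and only if $m\gg p/(n\rho)$.

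\section{Introduction}

The edges of a Gaussian graphical model are the non-zero off-diagonal entries of the precision matrix. Their signs tell whether two variables move together or in opposition once the others are held fixed. In genomic studies the number $p$ of variables is often tens of times the sample size $n$, and the analyst wants a list of edges with a bound on the proportion that are wrong. This article asks when such a bound can be given without assuming anything about the precision matrix.

When $n>p$, the false discovery rate can be controlled in finite samples using sample partial correlations \citep{drton} or knockoffs \citep{li}. For $p>n$, \citet{leday} obtain closed-form Bayes factors under the conjugate inverse-Wishart model, with exact tail probabilities that require no sparsity. For conditional independence, these probabilities average over the prior on the nuisance regression coefficients, so they are not error rates at a fixed precision matrix. Frequentist methods for $p>n$ are justified asymptotically for graphs of degree $o(n^{1/2})$, up to logarithms \citep{liu,ren,jankova}, or under other structure such as a learnable projection of the conditioning variables \citep{lin}. \citet{wasserman} showed that accurate inference under weak assumptions is not possible in high dimension, and turned to simpler targets such as marginal and low-order partial correlations. One obstacle is that a nearly exact linear relation among many variables can be invisible in the sample and yet dominate the precision matrix.

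We show that this obstacle can be removed by placing the randomness on the choice of variables instead of on the parameter. If a small fraction of the variables is omitted at random, each such relation is blurred enough to disturb only a limited number of edges, while the number of relations can be bounded from the data. This gives finite-sample control of false coverage and of sign errors for every covariance matrix (Theorem~\ref{th:valid}). The target is the ordinary conditional independence graph of the analysed variables, and the guarantee is an average over the omission and the data. Sparsity is needed only for power. In well-conditioned sparse models with balanced degrees and edge strengths, omitting a vanishing fraction of the variables suffices to recover almost all edges (Theorem~\ref{th:power}). For bounded degree, $p\gg n$, small error levels and partial correlations of order $\rho\gg(\log p/n)^{1/2}$, the critical number of omitted variables has order $p/(n\rho)$ (Corollary~\ref{cor}).

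Several ingredients come from elsewhere. We use the de-sparsified estimator of \citet{jankova}. Certifying a pilot estimate by estimating its loss is the device of \citet{nickl}, and the statistic used for this is that of \citet{chen} and \citet{caima}. The exchangeability argument for leverage scores in Lemma~\ref{lem:lev} extends one of \citet{cohen}. That a small random perturbation removes pathological instances is the theme of smoothed analysis \citep{spielman} and of the pinning lemma \citep{montanari}. Lower bounds that conceal information in the conditioning variables appear in \citet{kong} and \citet{shah}. To our knowledge, random omission of variables has not previously been used to obtain error control.

Section~\ref{s:bg} describes the model and the estimator, and Section~\ref{s:bias} bounds the bias of the estimator under random omission. Section~\ref{s:graph} gives the selection procedure with its error control and power. Section~\ref{s:lower} determines how many variables must be omitted. The Appendix contains the proofs.

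\section{Background}\label{s:bg}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order. The matrix $A_{ab}$ has the rows $a$ and columns $b$ of $A$, and $U_a$ has the rows $a$ of $U$. A graph is a set of unordered pairs, and its degree means its maximum degree. The notation $a_n\gg b_n$ means $b_n=o(a_n)$.

\subsection{Random omission of variables}

Let $X$ be a centred Gaussian vector of any finite length, with arbitrary positive definite covariance matrix. We have $n$ independent copies of the subvector $X_S$, where $|S|=p$. Its covariance and precision matrices are $\Sigma$ and $\Omega=\{\omega_{ij}\}=\Sigma^{-1}$. Both depend on $S$.

\begin{assumption}\label{a:design}
There is a possibly random set $S^+\supset S$ of $p+m$ variables such that, given $S^+$, the set $S$ is uniform among its subsets of size $p$. The pair $(S,S^+)$ is independent of the observations.
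\end{assumption}

We put $T=S^+\setminus S$ and $\pi=m/p$. The variables in $T$ need not be measured or even identified. Assumption~\ref{a:design} holds if $S$ is a simple random sample from at least $p+m$ variables, and any analyst can enforce it by discarding $m$ measured variables at random. If it holds for $m$, it holds for every smaller value.

\begin{remark}\label{r:indep}
Suppose that variables are missed independently, with unknown and unequal probabilities that are all at least $\pi_0$. Then $S$ is obtained from a larger random set by deleting each element with probability $\pi_0$. Given that set and $p=|S|$, Assumption~\ref{a:design} holds with any $m\le\pi_0p/2$, unless fewer than $m$ elements were deleted. By Chernoff's bound, the probability that this happens with $p\ge p_0$ is at most $\exp(-\pi_0p_0/8)$. Theorem~\ref{th:valid} therefore applies with this term added to $\alpha$, if nothing is reported when $p<p_0$.
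\end{remark}

A procedure reports a graph $\widehat E$ on $S$ and a sign for each $\omega_{ij}$, $\{i,j\}\in\widehat E$. A reported pair is an error if $\omega_{ij}$ is zero or has the other sign. The \emph{directional false discovery rate} is the expected proportion of errors in $\widehat E$, with $0/0=0$. When intervals $I_{ij}$ are also reported, the \emph{false coverage rate} \citep{by} is the expected proportion of reported pairs with $\omega_{ij}\notin I_{ij}$. Both expectations are over $S$ and the data.

\subsection{Pilot and de-sparsified estimators}

Fix $\kappa\ge1$. A \emph{pilot} is a symmetric $p\times p$ matrix $M$ with eigenvalues in $[1/\kappa,\kappa]$. This restricts the estimator, not the truth. Let $\widehat\Sigma$ be the sample second moment matrix of $\nu\ge2$ observations not used to construct $M$. In the conjugate model with prior mean $M^{-1}$ for $\Sigma$, the posterior mean of $\Omega$ is proportional to $\{(1-\tau)M^{-1}+\tau\widehat\Sigma\}^{-1}$ for a weight $\tau\in(0,1)$. Following the tangent to this path from $\tau=0$ to $\tau=1$ gives the de-sparsified estimator
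\[
\widehat\Omega=\{\widehat\omega_{ij}\}=2M-\widehat\Gamma,\qquad \widehat\Gamma=M\widehat\Sigma M .
\]
With $\Gamma=M\Sigma M$, its error splits into noise and bias:
\begin{equation}\label{e:split}
\Omega-\widehat\Omega=(\widehat\Gamma-\Gamma)+R,\qquad
R=\Omega-2M+M\Sigma M=(M-\Omega)\Sigma(M-\Omega)\succeq0 .
\end{equation}
We measure the fit of the pilot by
\[
\theta=\theta(M)=\|\Psi-I\|_F^2,\qquad \Psi=M^{1/2}\Sigma M^{1/2}.
\]
This quantity can be estimated for every $\Sigma$. For a fixed set of variables it does not bound $R$, because an eigenvalue of $\Psi$ close to zero adds about one to $\theta$ and an arbitrarily large amount to $R$.

\section{Bias under random omission}\label{s:bias}

\subsection{Nearly singular directions}

Throughout this section Assumption~\ref{a:design} holds with $1\le m\le p$, and $t>0$ is fixed. Let $\mathcal M(t)$ be the set of pilots with $\theta(M)\le t$; it depends on $S$. Let $\Sigma^+$ be the covariance matrix of $X_{S^+}$ and put $c=1/(8\kappa)$. The two lemmas are conditional on $S^+$.

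The first says that many nearly singular directions cannot be concealed in the omitted variables.

\begin{lemma}\label{lem:persist}
If $\Sigma^+$ has more than $10t$ eigenvalues below $c$, then $\Pr\{\mathcal M(t)\neq\emptyset\}\le136\kappa^2\pi$.
\end{lemma}

The second says that a few such directions do limited harm, however small their eigenvalues are.

\begin{lemma}\label{lem:lev}
Suppose that $\Sigma^+$ has at most $10t$ eigenvalues below $c$. There is a $p\times p$ matrix $G\succeq0$, depending on $S$ but not on the pilot, with the following properties.
\begin{enumerate}
\item[(i)] For each $M\in\mathcal M(t)$ there is $R_0\succeq0$ with
\[
R\preceq R_0+16\kappa G,\qquad \tr R_0\le176\kappa^3t,\qquad \|R_0\|_F\le63\kappa^3t^{1/2}.
\]
\item[(ii)] With $g=\{i\in S:G_{ii}\le1\}$,
\[
\E\sum_{i\in S}\min(G_{ii},1)\le 20t/\pi,\qquad \E\|G_{gg}\|_F^2\le180t/\pi^2 .
\]
\end{enumerate}
\end{lemma}

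\subsection{A bound for every covariance matrix}

Fix an integer $d\ge1$ and a tolerance $\epsilon\in(0,1]$, and put
\begin{equation}\label{e:Lambda}
\lambda=\frac{500\kappa^3}{\pi\epsilon},\qquad
\Lambda=\min\Big\{d\lambda,\ \frac{20d}{\pi}+\lambda^2\Big\}.
\end{equation}
Let $Z$ be the largest possible number of pairs with $|R_{ij}|>\epsilon$ in a graph of degree at most $d$ on $S$. The maximum is over all such graphs and all $M\in\mathcal M(t)$, with $Z=0$ if $\mathcal M(t)$ is empty.

\begin{theorem}\label{th:bias}
Under Assumption~\ref{a:design} with $1\le m\le p$, for every covariance matrix and every $s>0$,
\[
\E\min(1,Z/s)\le\max\{136\kappa^2\pi,\ t\Lambda/s\}.
\]
\end{theorem}

\begin{remark}
The bound is simultaneous over pilots and graphs, so both may be chosen after $S$ is known. The number $d$ limits the degree of the reported graph only. The true graph may be complete and the condition number of $\Sigma$ is unrestricted.
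\end{remark}

\section{Graph structure recovery}\label{s:graph}

\subsection{Inference by multiple testing}

We need a check on the fit of the pilot and a bound on the noise in \eqref{e:split}. Both statements below are conditional on $S$ and $M$. Let $z_1,\dots,z_\nu$ be the held-out observations multiplied by $M^{1/2}$, and put
\[
\widehat\theta=\frac1{\nu(\nu-1)}\sum_{k\ne l}\big\{(z_k\tp z_l)^2-|z_k|^2-|z_l|^2+p\big\}.
\]

\begin{proposition}\label{p:fit}
The statistic $\widehat\theta$ has mean $\theta$ and variance at most
\[
v(\theta)=\frac{8(p^{1/2}+\theta^{1/2})^4}{\nu(\nu-1)}+\frac{8\theta(1+\theta^{1/2})^2}{\nu}.
\]
If $\theta>t$, then $\Pr(\widehat\theta\le t/2)\le4v(t)/t^2$.
\end{proposition}

\begin{proposition}\label{p:noise}
Let $x>0$ and $u=(x/\nu)^{1/2}\le1/4$. For $i\neq j$ put
\[
h_{ij}=2^{1/2}u\big\{(1+14u)(\widehat\Gamma_{ii}\widehat\Gamma_{jj})^{1/2}+|\widehat\Gamma_{ij}|\big\}.
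\]
Then $\Pr(|\widehat\Gamma_{ij}-\Gamma_{ij}|>h_{ij})\le4e^{-x}$.
\end{proposition}

Choose in advance the level $\alpha\in(0,1)$, the constants $\kappa,d,\epsilon,\nu$, a minimum number $s>0$ of edges worth reporting, and a positive $x\ge\log\{6p^2/(\alpha s)\}$. Set $t=\alpha s/(3\Lambda)$. The procedure is as follows.
\begin{enumerate}
\item Construct any pilot $M$ from the first $n-\nu$ observations. Omitted variables may be used if they were measured.
\item Report nothing unless $408\kappa^2\pi\le\alpha$, $u\le1/4$, $12v(t)\le\alpha t^2$ and $\widehat\theta\le t/2$.
\item Form the intervals $I_{ij}=[\widehat\omega_{ij}-h_{ij}-\epsilon,\ \widehat\omega_{ij}+h_{ij}+\epsilon]$. Call a pair a \emph{candidate} if $0\notin I_{ij}$.
\item Find a largest set of candidates that forms a graph of degree at most $d$. If it has at least $s$ pairs, report it as $\widehat E$, with the intervals and their signs. Otherwise report nothing.
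\end{enumerate}
Steps 2 and 3 are in closed form. Step 4 is a degree-constrained subgraph problem, which is solvable in polynomial time \citep{gabow}.

\subsection{Error control}

\begin{theorem}\label{th:valid}
Let Assumption~\ref{a:design} hold with $m\ge1$. For every positive definite covariance matrix of $X$, every $n$ and $p$, and every choice of pilot and constants as above, the false coverage rate and the directional false discovery rate of the procedure are at most $\alpha$.
\end{theorem}

\begin{remark}
A poor pilot or a poor choice of constants can cost power but not validity. The numerical constants are conservative, and we make no claim that they are usable at the sample sizes of current studies.
\end{remark}

\subsection{Consistency}

We now let $p\ge n\to\infty$ with $\kappa$ and $\alpha$ fixed. Let $V^*$ be one of two sets. Either $V^*=S$, and statements are conditional on $S$, or $V^*=S^+$ is a fixed set of $p+m$ measured variables from which the analyst discards $m$. Let $\Omega^*$ be the precision matrix of $X_{V^*}$. Write $E$ for its graph and $\rho_{ij}=-\omega^*_{ij}(\omega^*_{ii}\omega^*_{jj})^{-1/2}$ for its partial correlations, and put $E_\rho=\{\{i,j\}:|\rho_{ij}|\ge\rho\}$.

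\begin{assumption}\label{a:sparse}
The eigenvalues of $\Omega^*$ lie in $[1/\kappa,\kappa]$, the graph $E$ has degree at most $d$, $|E_\rho|\ge pd/\kappa$, and $|\rho_{ij}|\le\kappa\rho$ for all $i\ne j$.
\end{assumption}

This allows band, lattice and cluster graphs, as well as additional edges weaker than $\rho$. We say that a procedure \emph{recovers the graph} if $\widehat E$ contains all but $o_P(pd)$ edges of $E_\rho$, with the signs of $\Omega^*$, and only $o_P(pd)$ pairs outside $E$. When $V^*=S^+$, this refers to the graph before any variable was discarded.

\begin{theorem}\label{th:power}
Let Assumptions~\ref{a:design} and~\ref{a:sparse} hold, with $m=o(p)$ and $n\rho^2\ge(2+\gamma)\log(p/d)$ for a fixed $\gamma>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $m/p\gg d\log p/(n\rho)$;
\item[(b)] $m/p\gg\{\log p/(n\rho^2)\}^{1/2}$;
\item[(c)] $d$ is fixed, $E=E_\rho$, $n\rho^2\gg\log p$ and $m\gg p/(n\rho)$.
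\end{enumerate}
Then the procedure recovers the graph, with a polynomial-time pilot and constants that depend only on $n,p,m,\alpha,\gamma,\kappa,d$ and $\rho$.
\end{theorem}

\begin{remark}
If $d^2\log p=o(n)$, then (a) holds for some $m=o(p)$ at the smallest permitted $\rho$. The boundary $n\rho^2=2\log(p/d)$ is the one that would result from unbiased normal estimates with variance $1/n$, tested at a level of order $d/p$ per pair. If $n\rho^2\gg\log p$, then (b) holds for some $m=o(p)$, and the degree may be of any order $o(n/\log p)$ compatible with Assumption~\ref{a:sparse}.
\end{remark}

\section{The number of omitted variables}\label{s:lower}

The lower bound rests on the fact that $n$ observations in dimension $q\gg n$ cannot reliably reveal $O(q/n)$ randomly oriented linear relations.

\begin{proposition}\label{p:hide}
Let $q>n+r$, let $\Pi$ be a uniformly distributed orthogonal projection of rank $r$ in $\mathbb R^q$, and put
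\[
C_\eta=\frac q{q-r}(I-\Pi)+\eta\Pi,\qquad\eta\ge0 .
\]
Let $Q_\eta$ be the law of an $n\times q$ matrix whose rows, given $\Pi$, are independent $N_q(0,C_\eta)$. Let $P$ be the law with independent standard normal entries. Then $Q_\eta\to Q_0$ in total variation as $\eta\to0$, and
\[
\mathrm{KL}(Q_0\,\|\,P)\le\frac{r^2n^2}{2(q-r-n)^2}.
\]
\end{proposition}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{a:design} and~\ref{a:sparse} hold with $V^*=S^+$ and $d$ fixed. Suppose that $p/n\to\infty$, $n\rho\to\infty$ and $m=O\{p/(n\rho)\}$, where $m=0$ is allowed. Let $\alpha<1/(\kappa d^2)$. No procedure whose directional false discovery rate is at most $\alpha$ for every covariance matrix recovers the graph of $\Omega^*$. This holds even if the procedure uses the omitted variables and is designed for this particular $\Omega^*$.
\end{theorem}

Together with Theorems~\ref{th:valid} and~\ref{th:power}(c), this gives the exact order of the threshold.

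\begin{corollary}\label{cor}
Let Assumptions~\ref{a:design} and~\ref{a:sparse} hold with $V^*=S^+$, $d$ fixed and $E=E_\rho$. Suppose that $p/n\to\infty$, $n\rho^2\gg\log p$, $m=o(p)$ and $\alpha<1/(\kappa d^2)$. A procedure that has directional false discovery rate at most $\alpha$ for every covariance matrix, and that recovers the graph, exists if and only if
\[
mn\rho/p\to\infty .
\]
\end{corollary}

\begin{remark}
The case $m=0$ of Theorem~\ref{th:lower} shows that the guarantee cannot in general be made conditional on $S$. On the other hand, when $d$ and $\rho$ are fixed, it is enough to omit a fraction of the variables that is slightly larger in order than $1/n$.
\end{remark}

\section{Future work}

The threshold in Corollary~\ref{cor} is established for bounded degree only, and we do not know whether conditions (a) and (b) are sharp when the degree grows. A practical version of the procedure would need smaller constants and a data-driven choice of $d$, $s$ and $\epsilon$. Finally, Theorem~\ref{th:bias} concerns covariance matrices alone. Extending the error control to partial correlations of non-Gaussian data therefore requires only substitutes for Propositions~\ref{p:fit} and~\ref{p:noise}.

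\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
Rescale each variable whose variance exceeds $2\kappa$ so that its variance becomes $2\kappa$, and call the resulting covariance matrix $\Sigma^\circ$. Thus $\Sigma^+=D\Sigma^\circ D$ with $D\succeq I$ diagonal. If $y\tp\Sigma^+y<c|y|^2$, then $(Dy)\tp\Sigma^\circ(Dy)<c|Dy|^2$. Hence $\Sigma^\circ$ has $N>10t$ eigenvalues below $c$. Let the columns of $U$ be corresponding orthonormal eigenvectors, and put
\[
W=U_T\tp(I+c^{-1}\Sigma^\circ_{TT})U_T .
\]
Let $\pi_1\le\pi$ and $\pi_2\le\pi_1$ be the probabilities that $T$ contains one given variable and two given variables. Then
\[
\E\tr(U_T\tp\Sigma^\circ_{TT}U_T)
=\pi_2\tr(U\tp\Sigma^\circ U)+(\pi_1-\pi_2)\sum_i(UU\tp)_{ii}\Sigma^\circ_{ii}\le2\kappa\pi N .
\]
So $\E\tr W\le17\kappa^2\pi N$, and $\tr W\le N/8$ except on an event of probability at most $136\kappa^2\pi$. We show that $\mathcal M(t)$ is empty when $\tr W\le N/8$.

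In that case $W\preceq I/4$ on a subspace of dimension at least $N/2$. For a unit vector $y$ in this subspace, $|U_Ty|^2\le1/4$ and $(U_Ty)\tp\Sigma^\circ_{TT}(U_Ty)\le c/4$. Therefore $w=U_Sy$ satisfies $|w|^2\ge3/4$, and the triangle inequality for the norm defined by $\Sigma^\circ$ gives
\[
w\tp\Sigma^\circ_{SS}w\le(c^{1/2}+c^{1/2}/2)^2\le3c|w|^2<|w|^2/(2\kappa).
\]
The vectors $w$ span a subspace of dimension more than $5t$.

Suppose that $M\in\mathcal M(t)$. Then $\|\Sigma-M^{-1}\|_F^2\le\kappa^2t$ and $(M^{-1})_{ii}\le\kappa$, so at most $t$ variables in $S$ were rescaled. Requiring $w$ to vanish on these leaves a subspace of dimension more than $4t$ on which $w\tp\Sigma w<|w|^2/(2\kappa)$. As $\|M\|\le\kappa$, the matrix $\Psi$ has more than $4t$ eigenvalues below $1/2$. This gives $\theta>t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
Raise the eigenvalues of $\Sigma^+$ that lie below $c$ to $c$, and call the inverse of the resulting matrix $A$. Then $A\preceq c^{-1}I$ and $(\Sigma^+)^{-1}=A+UU\tp$, where $U$ has at most $10t$ columns. Neither $A$ nor $U$ depends on $T$. The matrix $\widetilde\Sigma=(A^{-1})_{SS}$ satisfies $\widetilde\Sigma\succeq cI$ and $0\preceq\widetilde\Sigma-\Sigma\preceq cI$, and the difference has rank at most $10t$. Define
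\[
G=cU_S(I+cU_T\tp U_T)^{-1}U_S\tp .
\]

(i) The form $y\tp\Omega y$ is the minimum of the quadratic form of $A+UU\tp$ over all extensions of $y$ to $S^+$. Write the added coordinates as $-A_{TT}^{-1}A_{TS}y+w$, and put $\widetilde U=U_S-A_{ST}A_{TT}^{-1}U_T$. Then
\[
y\tp\Omega y=y\tp\widetilde\Sigma^{-1}y+\min_w\big\{w\tp A_{TT}w+|\widetilde U\tp y+U_T\tp w|^2\big\},
\]
so that
\[
\Omega=\widetilde\Sigma^{-1}+\widetilde UK\widetilde U\tp,\qquad K=(I+U_T\tp A_{TT}^{-1}U_T)^{-1}.
\]
Now $\widetilde UK\widetilde U\tp\preceq2U_SKU_S\tp+2J$, where $J=A_{ST}A_{TT}^{-1}U_TKU_T\tp A_{TT}^{-1}A_{TS}$. Since $A_{TT}^{-1}\succeq cI$, we have $U_SKU_S\tp\preceq8\kappa G$. Since $U_TKU_T\tp\preceq A_{TT}$, we have
\[
J\preceq A_{ST}A_{TT}^{-1}A_{TS}\preceq A_{SS}\preceq8\kappa I .
\]
As $J$ has rank at most $10t$, it follows that $\tr(2J)\le160\kappa t$ and $\|2J\|_F\le51\kappa t^{1/2}$.

Using $M\Sigma M\preceq M\widetilde\Sigma M$ in \eqref{e:split} gives
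\[
R\preceq\widetilde R+2J+16\kappa G,\qquad \widetilde R=\widetilde\Sigma^{-1}-2M+M\widetilde\Sigma M .
\]
Here $\widetilde R=M^{1/2}f(\widetilde\Psi)M^{1/2}$, with $f(y)=(y-1)^2/y$ and $\widetilde\Psi=M^{1/2}\widetilde\Sigma M^{1/2}\succeq I/(8\kappa^2)$. On the spectrum of $\widetilde\Psi$ we have $f(y)\le8\kappa^2\min\{(y-1)^2,|y-1|\}$. Also
\[
\|\widetilde\Psi-I\|_F\le t^{1/2}+\kappa c(10t)^{1/2}\le(2t)^{1/2}.
\]
Hence $\tr\widetilde R\le16\kappa^3t$ and $\|\widetilde R\|_F\le12\kappa^3t^{1/2}$. Take $R_0=\widetilde R+2J$.

(ii) For $B\subset S^+$ let $H^B=cU_B(I+cU_B\tp U_B)^{-1}U_B\tp$. This matrix lies between $0$ and $I$ and has rank at most $10t$, so its trace and squared Frobenius norm are at most $10t$. For $a\subset S$, Woodbury's identity gives $(H^{T\cup a})_{aa}=I-(I+G_{aa})^{-1}$. In particular,
\[
H_{ii}^{T\cup\{i\}}=\frac{G_{ii}}{1+G_{ii}},\qquad
H_{ij}^{T\cup a}=\frac{G_{ij}}{\det(I+G_{aa})}\quad\text{for }a=\{i,j\}.
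\]
If $i$ is drawn uniformly from $S$, then given $B=T\cup\{i\}$ it is uniform on $B$. The same holds for an ordered pair of distinct elements. Therefore
\[
\E\sum_{i\in S}H_{ii}^{T\cup\{i\}}\le\frac{10tp}{m+1}\le\frac{10t}\pi,\qquad
\E\sum_{i\ne j\in S}\big(H_{ij}^{T\cup\{i,j\}}\big)^2\le\frac{10tp(p-1)}{(m+1)(m+2)}\le\frac{10t}{\pi^2}.
\]
The first claim follows from $\min(y,1)\le2y/(1+y)$. For $a\subset g$ the determinant above is at most $4$, and $G_{ii}^2\le\min(G_{ii},1)$ for $i\in g$. Hence $\E\|G_{gg}\|_F^2\le160t/\pi^2+20t/\pi\le180t/\pi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
Condition on $S^+$. In the case of Lemma~\ref{lem:persist}, $\Pr(Z>0)\le136\kappa^2\pi$. In the case of Lemma~\ref{lem:lev} we show that $\E Z\le t\Lambda$. Put $Z_1=\sum_i\min(G_{ii},1)$.

Since $R\succeq0$, the inequality $|R_{ij}|>\epsilon$ forces $R_{ii}>\epsilon$ or $R_{jj}>\epsilon$. If $R_{ii}>\epsilon$, then $(R_0)_{ii}+16\kappa\min(G_{ii},1)>\epsilon$, because $\epsilon\le1$. Each variable lies in at most $d$ pairs of the graph, so
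\[
Z\le d(176\kappa^3t+16\kappa Z_1)/\epsilon,\qquad \E Z\le496\kappa^3td/(\pi\epsilon)\le td\lambda .
\]

Alternatively, at most $dZ_1$ pairs of the graph meet $S\setminus g$. At most $\|R_{gg}\|_F^2/(2\epsilon^2)$ pairs within $g$ have $|R_{ij}|>\epsilon$. The Frobenius norm is monotone on positive semidefinite matrices, so
\[
Z\le dZ_1+\big(63^2\kappa^6t+256\kappa^2\|G_{gg}\|_F^2\big)/\epsilon^2,\qquad \E Z\le20td/\pi+t\lambda^2 .
\]
Averaging over $S^+$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fit}]
The $z_k$ are independent $N_p(0,\Psi)$. By \citet{caima}, or directly from the Hoeffding decomposition, $\widehat\theta$ has mean $\theta$ and variance
\[
\frac{4\{(\tr\Psi^2)^2+\tr\Psi^4\}}{\nu(\nu-1)}+\frac8\nu\tr\{\Psi^2(\Psi-I)^2\}.
\]
This is at most $v(\theta)$, because $\|\Psi\|_F\le p^{1/2}+\theta^{1/2}$ and $\|\Psi\|\le1+\theta^{1/2}$. If $\theta>t$, Chebyshev's inequality gives $\Pr(\widehat\theta\le t/2)\le4v(\theta)/\theta^2$, and $v(\theta)/\theta^2$ is decreasing.
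\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:noise}]
Put $\sigma=(\Gamma_{ii}\Gamma_{jj})^{1/2}$. The difference $\widehat\Gamma_{ij}-\Gamma_{ij}$ has the form $\sum_kb_k(\xi_k^2-1)$, where the $\xi_k$ are independent standard normal and each of the weights $(\Gamma_{ij}\pm\sigma)/(2\nu)$ occurs $\nu$ times. For $|y|<1/2$ we have $\log\E\exp\{y(\xi_k^2-1)\}\le y^2/(1-2|y|)$. The sub-gamma tail bound \citep[Section 2.4]{blm} then shows that the sum exceeds $2|b|x^{1/2}+2x\max_k|b_k|$ in absolute value with probability at most $2e^{-x}$. Outside this event,
\[
|\widehat\Gamma_{ij}-\Gamma_{ij}|\le u\{2(\sigma^2+\Gamma_{ij}^2)\}^{1/2}+2u^2\sigma\le3u\sigma .
\]
Substituting $|\Gamma_{ij}|\le|\widehat\Gamma_{ij}|+3u\sigma$ in the middle expression gives
\[
|\widehat\Gamma_{ij}-\Gamma_{ij}|\le2^{1/2}u(\sigma+|\widehat\Gamma_{ij}|)+7u^2\sigma .
\]
By the lower tail bound for $\chi^2_\nu$ \citep[Lemma 1]{laurent}, $\widehat\Gamma_{ii}\ge(1-2u)\Gamma_{ii}$ except with probability $e^{-x}$, and likewise for $j$. Finally, $(1+7u/2^{1/2})/(1-2u)\le1+14u$ for $u\le1/4$.
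\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:valid}]
We may assume that the three deterministic conditions in step 2 hold. By \eqref{e:split}, $\omega_{ij}\notin I_{ij}$ implies $|R_{ij}|>\epsilon$ or $|\widehat\Gamma_{ij}-\Gamma_{ij}|>h_{ij}$. Let $N$ be the total number of pairs of the second kind. A non-empty $\widehat E$ has degree at most $d$ and at least $s$ pairs. Hence the proportion of reported intervals that miss their target is at most
\[
1\{\theta>t,\ \widehat\theta\le t/2\}+\min(1,Z/s)+N/s .
\]
The expectations of the three terms are at most $4v(t)/t^2$, $\max\{136\kappa^2\pi,t\Lambda/s\}$ and $2p^2e^{-x}/s$, by Proposition~\ref{p:fit}, Theorem~\ref{th:bias} and Proposition~\ref{p:noise}. Each is at most $\alpha/3$. Reported intervals exclude zero, so every directional error is also a coverage error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Assumption~\ref{a:sparse} implies $d\rho^2=O(1)$, because $\|\Omega^*\|_F^2=O(p)$. Each of (a)--(c) then implies $d\log p=o(n)$. Consequently $p/d\to\infty$ and $n\rho^2\to\infty$. For a small constant $\delta=\delta(\gamma,\kappa)>0$ take
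\[
n-\nu=\lfloor\delta n\rfloor,\qquad\epsilon=\delta\rho,\qquad s=pd/(2\kappa),\qquad x=(1+\delta)\log(p/d).
\]
For large $n$ this $x$ is permitted. Moreover $u\to0$ and $p^2e^{-x}=o(pd)$. By \eqref{e:Lambda},
\[
t\asymp\max\{m\rho,\ pd\pi^2\rho^2\}=O(m).
\]

\emph{The pilot.} For Gaussian data with eigenvalues in $[1/\kappa,\kappa]$, degree at most $d$ and $d\log p=o(n)$, the nodewise lasso with a suitable penalty of order $(\log p/n)^{1/2}$ estimates the columns of $\Omega^*$ with Euclidean error $O_P\{(d\log p/n)^{1/2}\}$, uniformly over columns \citep[Theorem 2.4]{vdg}. Its squared Frobenius error is thus $O_P(pd\log p/n)$.

In case (c), apply the lasso to half of the pilot observations. Thresholding at $\rho/(2\kappa)$ finds $E$ with probability tending to one. Let $a$ consist of $i$ and its neighbours, and let $\widehat C$ be the sample covariance matrix of $X_a$ from the other half. Estimate the non-zero part of column $i$ by $\widehat C^{-1}e_i$, where $e_i$ is the coordinate vector. The error equals $\widehat C^{-1}(\E\widehat C-\widehat C)\Omega^*_{ai}$. With probability tending to one, all these inverses have norm at most $2\kappa$. The remaining factor has mean square $O(1/n)$, so the squared Frobenius error is $O_P(p/n)$.

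In all cases, symmetrize the estimate and clip its eigenvalues to $[1/\kappa,\kappa]$. This does not increase the error, and gives a matrix $M^*$. Let $M$ be the inverse of $(M^{*-1})_{SS}$. Then $M$ is a pilot and $\|M-\Omega\|_F\le\kappa^4\|M^*-\Omega^*\|_F$. Writing $\Delta=\|M-\Omega\|_F^2$, each of (a)--(c) gives
\[
\Delta=o_P(t),\qquad p/n=o(t).
\]
Now $\theta=\|\Sigma^{1/2}(M-\Omega)\Sigma^{1/2}\|_F^2\le\kappa^2\Delta$, and $v$ is increasing with $v(t)=o(t^2)$. So step 2 is passed with probability tending to one.

\emph{Regular pairs.} Call $a=\{i,j\}\subset S$ regular if
\[
|\omega_{ij}-\omega^*_{ij}|\le\epsilon/2,\qquad|R_{ij}|\le\epsilon/2,\qquad\|\Gamma_{aa}-\Omega^*_{aa}\|\le\delta .
\]
We claim that graphs of degree at most $d$ on $S$ contain only $o_P(pd)$ irregular pairs, uniformly over such graphs.

If $V^*=S$, then $\Omega=\Omega^*$. Otherwise $\Omega^*_{SS}-\Omega=\Omega^*_{ST}(\Omega^*_{TT})^{-1}\Omega^*_{TS}$, and $\E\|\Omega^*_{ST}\|_F^2\le\kappa^4md\rho^2$. In either case $\|\Omega-\Omega^*_{SS}\|_F^2=O_P(md\rho^2)$, so the first condition fails for $O_P(md)$ pairs.

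By \eqref{e:split}, $\tr R\le\kappa\Delta$ and $\|R\|_F^2\le\kappa^4\Delta$. Counting as in Theorem~\ref{th:bias}, the second condition fails for $O\{\Delta\min(d/\epsilon,\epsilon^{-2})\}=o_P(t\Lambda)=o_P(pd)$ pairs of the graph.

Finally, $\Gamma-\Omega=2(M-\Omega)+R$ gives $\|\Gamma-\Omega^*_{SS}\|_F^2=O_P(m)$. The third condition therefore fails for $O_P(md)$ pairs of the graph. This proves the claim.

\emph{Pairs outside $E$.} A regular pair outside $E$ has $|\omega_{ij}-R_{ij}|\le\epsilon$. It is a candidate only if $|\widehat\Gamma_{ij}-\Gamma_{ij}|>h_{ij}$. By Proposition~\ref{p:noise} this happens for $o_P(pd)$ pairs in total. Hence the set found in step 4 has $o_P(pd)$ pairs outside $E$.

\emph{Edges in $E_\rho$.} At most $md$ edges meet $T$. Let $a=\{i,j\}\in E_\rho$ be regular, and put $\sigma=(\omega^*_{ii}\omega^*_{jj})^{1/2}\ge1/\kappa$. Condition on $S$ and $M$. Since $n\rho^2\to\infty$, we have $|\widehat\Gamma_{ij}-\Gamma_{ij}|\le\delta\rho$ and $\|\widehat\Gamma_{aa}-\Gamma_{aa}\|\le\delta$ with probability tending to one, uniformly in $a$. On this event $|\widehat\omega_{ij}-\omega^*_{ij}|\le2\delta\rho$. Also, because $2u^2\le2(1+\delta)\rho^2/\{(2+\gamma)(1-\delta)\}$ and $u\to0$,
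\[
h_{ij}+\epsilon\le\{(1+\gamma/2)^{-1/2}+O(\delta)+o(1)\}\rho\sigma+o(|\omega^*_{ij}|).
\]
As $|\omega^*_{ij}|\ge\rho\sigma$, for small enough $\delta$ the pair is a candidate with the correct sign. By Markov's inequality this holds for all but $o_P(pd)$ edges of $E_\rho$.

The candidates that lie in $E$ form a graph of degree at most $d$, with at least $s$ pairs with probability tending to one. The set found in step 4 is at least as large, and has only $o_P(pd)$ pairs outside $E$. It is therefore reported, and it omits only $o_P(pd)$ of the candidates in $E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hide}]
Let $Y$ denote the $n\times q$ matrix. All the laws are invariant under right multiplication by orthogonal matrices, so $Y$ has the same conditional law given $YY\tp$ under each. It suffices to compare the laws of $YY\tp/q$.

Write $W_k$ for an $n\times n$ Wishart matrix with $k$ degrees of freedom and identity scale. Under $P$ the law is that of $W_q/q$. Under $Q_\eta$ it is that of $W_{q-r}/(q-r)+\eta W_r/q$, with independent terms. The first term has a density, so continuity of translation in $L^1$ gives convergence in total variation.

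The laws of $W_k/k$, $k>n$, form an exponential family with natural parameter $k$ and log-partition function
\[
\psi(k)=\frac{nk}2\log\frac2k+\sum_{j=0}^{n-1}\log\Gamma\Big(\frac{k-j}2\Big)+\text{constant},
\]
where $\Gamma$ here denotes the gamma function. Since $(\log\Gamma)''(y)\le1/y+1/y^2$,
\[
\psi''(k)\le\sum_{j=0}^{n-1}\Big\{\frac1{2(k-j)}-\frac1{2k}+\frac1{(k-j)^2}\Big\}
\le\frac{n(n+3)}{4(k-n)^2}\le\frac{n^2}{(k-n)^2}.
\]
The divergence is at most $r^2/2$ times the maximum of $\psi''$ on $[q-r,q]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Note that $m=o(p)$. We construct models that are hard to distinguish from $\Omega^*$, but in which a fixed proportion of its edges have the opposite sign after omission.

\emph{The alternatives.} Choose greedily a set $F\subset E_\rho$ of disjoint edges, no two of which are joined by an edge of $E$. Each choice excludes at most $2d^2$ edges, so $q=|F|\ge p/(2\kappa d)$. Let $b$ be the set of variables not covered by $F$.

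Given $X_b$, the pairs in $F$ are independent, and the conditional mean of each depends only on its neighbours in $E$. For $e=\{i,j\}\in F$ let $\xi_i,\xi_j$ be the standardized residuals given $X_b$. Their correlation is $\rho_{ij}$. Put $\varrho_e=|\rho_{ij}|$, $\varsigma_e=\operatorname{sign}\rho_{ij}$ and
\[
z_e=\frac{\xi_i+\varsigma_e\xi_j}{\{2(1+\varrho_e)\}^{1/2}},\qquad
y_e=\frac{\xi_i-\varsigma_e\xi_j}{\{2(1-\varrho_e)\}^{1/2}} .
\]
The map from $X_{S^+}$ to $(z,y,X_b)$ is linear and invertible. Under $\Omega^*$ the three blocks are independent and $z\sim N_q(0,I)$.

Keep this map and the independence of the blocks, but replace the covariance of $z$ by $C_\eta$ from Proposition~\ref{p:hide}, with $\eta>0$. Take $r=\lceil Kp/n\rceil$, where the constant $K$ is large enough that
\[
r\ge4\kappa\rho(dm+1).
\]
Then $r\to\infty$ and $r=o(q)$. Each $\Pi$ gives a non-singular Gaussian model.

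\emph{Reversal of signs.} Let $J$ consist of the edges of $F$ for which $T$ contains an endpoint or a neighbour. Then $|J|\le dm$. Fix $e=\{i,j\}\in F\setminus J$. The vector $X_{S\setminus e}$ determines the conditional mean removed from $X_e$, and also every $z_f$ with $f\notin a=J\cup\{e\}$. Moreover, $y_e$ is independent of $(z_e,X_{S\setminus e})$. Hence $\varsigma_e\operatorname{cov}(X_i,X_j\mid X_{S\setminus e})$ is a positive multiple of
\begin{equation}\label{e:flip}
(1+\varrho_e)\var(z_e\mid X_{S\setminus e})-(1-\varrho_e),
\end{equation}
and
\[
\var(z_e\mid X_{S\setminus e})\le\var(z_e\mid z_f,\ f\notin a)
=\big[\{(C_\eta^{-1})_{aa}\}^{-1}\big]_{ee}\longrightarrow\frac q{q-r}(1-H_{ee})
\]
as $\eta\to0$. Here $H$ is the orthogonal projection onto the range of $\Pi_{aa}$. It follows that \eqref{e:flip} is negative for small $\eta$ whenever
\begin{equation}\label{e:cond}
H_{ee}>\frac rq+\frac{2\varrho_e}{1+\varrho_e}.
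\end{equation}

By invariance, $H$ is a uniform projection of rank $\min(r,|a|)$ in $\mathbb R^a$. Thus $H_{ee}=1$ if $|a|\le r$, and otherwise $H_{ee}\sim\mathrm{Beta}\{r/2,(|a|-r)/2\}$. In the latter case its variance is at most $2/r$ times its squared mean. Therefore, uniformly in $T$ and $e$,
\[
H_{ee}\ge\{1-o_P(1)\}\mu,\qquad\mu=\min\{1,r/(dm+1)\}.
\]
We have $r/q=o(\mu)$. Assumption~\ref{a:sparse} gives $\varrho_e\le\min(\kappa\rho,1-\kappa^{-2})$, so by the choice of $r$,
\[
\frac{2\varrho_e}{1+\varrho_e}\le\min\Big(2\kappa\rho,\ 1-\frac1{2\kappa^2}\Big)\le\Big(1-\frac1{2\kappa^2}\Big)\mu .
\]
Hence \eqref{e:cond} holds with probability tending to one, uniformly in $T$ and $e$. Choose $\eta=\eta_n>0$ small enough that the same is true of the negativity of \eqref{e:flip}, and that $Q_\eta$ is within $1/n$ of $Q_0$ in total variation. Then all but $o_P(p)$ edges of $F$ lie in $S$ and have the sign opposite to that in $\Omega^*$.

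\emph{Conclusion.} By Proposition~\ref{p:hide}, $\mathrm{KL}(Q_0\,\|\,P)=O(1)$. The same bound holds after adjoining $y$, $X_b$, $T$ and any internal randomization, whose laws are unchanged. For every event $B$,
\[
Q_0(B)\log\{1/P(B)\}\le\mathrm{KL}(Q_0\,\|\,P)+\log2 .
\]
Events whose probability tends to zero under $\Omega^*$ thus have probability tending to zero under the mixture of alternatives.

Suppose that a procedure recovers the graph under $\Omega^*$. Then under the mixture it also reports $q-o_P(p)$ edges of $F$ with the signs of $\Omega^*$, and at most $pd/2+o_P(p)$ pairs in all. Its proportion of errors is at least $1/(\kappa d^2)-o_P(1)$. For large $n$ its directional false discovery rate, averaged over $\Pi$, exceeds $\alpha$. It therefore exceeds $\alpha$ for some $\Pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $mn\rho/p\to\infty$, apply Theorems~\ref{th:valid} and~\ref{th:power}(c). Otherwise $m=O\{p/(n\rho)\}$ along a subsequence. Since $n\rho\ge n\rho^2\to\infty$, Theorem~\ref{th:lower} applies along that subsequence.
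\end{proof}

\end{document}
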